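# Proper Priors Whose Posterior Means Nearly Match the Best Smoothing Spline in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized smoothing spline with a fixed smoothing parameter is a posterior mean. We show that a posterior mean can also do nearly as well as the spline with the *best* smoothing parameter. The errors are Gaussian with known variance $\sigma^2$, and the loss is mean square error at the $n$ design points. For any design and spline model we construct a proper prior, depending on these and on $\sigma^2$. The unbiased risk estimate of its posterior mean exceeds that of every spline in the model by at most $52\sigma^2/n$, for every data vector. The same bound follows for the risk at every regression function. For polynomial splines on equally spaced points and large $n$, no prior on the smoothing parameter alone achieves this. Finally, given a sequence of designs, we construct one prior for all sample sizes, with a larger remainder. Its posterior mean is asymptotically as good as the best spline whenever the function is bounded and the best spline's risk is of larger order than $(\log n)^2/n$.

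## 1. Introduction

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $t_i$ are distinct points of a set $\mathcal T$, $\varepsilon\sim N(0,\sigma^2I)$, and $\sigma^2$ is known. Loss is mean square error at the $t_i$.

Wahba [19, Theorem 2], building on [11], identified the generalized smoothing spline $g_{n,\lambda}$ as a posterior mean. Her prior is flat on $m$ regression coefficients and Gaussian, with scale $b=\sigma^2/n\lambda$, on the departure from the regression model. (See [17] for a recent generalization.) The same theorem supplies an unbiased estimate $\hat R(\lambda)$ of the risk $ER(\lambda)$ at a fixed $g$, to be minimized over $\lambda$. These statements concern different estimators, since the Bayesian one needs $\lambda$ to be fixed in advance. Our purpose is to obtain a single estimator that is a posterior mean and has nearly the risk of the best $\lambda$.

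Much is known if a posterior mean is not required. Put

$$r=n\sigma^{-2}\min_\lambda ER(\lambda).\tag{1.2}$$

Minimizing $\hat R$ is asymptotically optimal when $r\to\infty$ [14], and its excess risk is $O(1+r^{1/2})$ in units of $\sigma^2/n$ [12]. Exponential weighting of risk estimates [8,13] lowers this to $O(\log(2+r))$ [6]. The closest result is that of Bellec and Yang [3]. They show that $Q$-aggregation has excess risk at most $C\sigma^2/n$, with an unspecified absolute constant $C$.

The usual Bayesian procedures have weaker guarantees. Choosing $b$ by marginal likelihood, or giving it a prior, can lose in the rate of convergence [16,20]. Posterior oracle inequalities such as those in [1] hold up to a constant factor. The complete class theorem and [5] do imply that some possibly improper prior attains the bound of [3]. That argument does not identify the prior, and it treats one sample size at a time.

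We prove three results.

* For any design and any countable list of spline models, an explicit *proper* mixture of Gaussian priors has a posterior mean that nearly matches every spline on the list. For one model the remainder is $52\sigma^2/n$. The inequality holds between the unbiased risk estimates *for every $y$*, and the estimator is admissible. The prior depends on the design and on $\sigma^2$ (Sections 2 and 3).
* It is necessary to leave Wahba's family of priors. For polynomial splines on equally spaced points and large $n$, every prior on $b$ has excess risk at least $\sigma^2/20$ at some $g$ (Section 4).
* Given $\sigma^2$ and a sequence of designs, one proper prior serves for all $n$. Its posterior mean satisfies the bound of [12] up to a factor of order $\log\{n+2+\sum_i g(t_i)^2/\sigma^2\}$ (Section 5).

Unlike [3], we do not treat general ordered smoothers or give tail bounds. We also do not claim a fast algorithm.

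Several tools are borrowed. The expression of the risk estimate through the square root of the marginal density is Stein's [15]. Combining estimators by adding marginal densities, or powers of them, goes back to [10,13]; see [4] for proper Bayes minimax multiple shrinkage. Grids spaced by a superadditive distance are used in [3], and inflated code lengths like those of Section 5 are used in [2]. The new ingredient is a map on covariance matrices that turns a gain in estimated risk into a gain in likelihood. We build our priors by iterating such maps.

## 2. Polynomial splines matched by the posterior mean of a proper prior

Let $\mathcal T=[0,1]$, $0<t_1<\dots<t_n<1$ and $n>m\ge1$. The polynomial smoothing spline $g_{n,\lambda}$ minimizes

$$\frac1n\sum_{i=1}^n\{y_i-g(t_i)\}^2+\lambda\int_0^1\{g^{(m)}(u)\}^2du .\tag{2.1}$$

We allow $\lambda=0$ and $\lambda=\infty$ as limits. Write $\mathbf g=(g(t_1),\dots,g(t_n))'$, and let $A(\lambda)y$ be the vector of values of $g_{n,\lambda}$.

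For a smooth estimator $\hat{\mathbf g}(y)$, the loss and Stein's risk estimate are

$$R=\frac1n\|\hat{\mathbf g}-\mathbf g\|^2,\qquad \hat R=\frac1n\left\{\|y-\hat{\mathbf g}\|^2+2\sigma^2\operatorname{div}\hat{\mathbf g}-n\sigma^2\right\}.\tag{2.2}$$

For $A(\lambda)y$ we write $R(\lambda)$ and $\hat R(\lambda)$; these agree with the quantities in [19]. For the posterior mean $\mathbf g_\Pi$ under a prior $\Pi$ we write $R(\Pi)$ and $\hat R(\Pi)$. The symbol $E$ denotes expectation over $\varepsilon$ with $g$ fixed.

**Theorem 1.** *Given $m$, the design and $\sigma^2$, there is a prior $\Pi$ on the natural splines of degree $2m-1$ with knots $t_i$ such that:*

*(i) $\Pi$ is a proper countable mixture of zero mean Gaussian laws, and $\mathbf g_\Pi$ is admissible.*

*(ii) For every $y\in\mathbb R^n$,*

$$\hat R(\Pi)\le\min_{0\le\lambda\le\infty}\hat R(\lambda)+\frac{52\sigma^2}{n}.$$

*(iii) For every function $g$, $E\hat R(\Pi)=ER(\Pi)$, and hence*

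$$ER(\Pi)\le\min_{0\le\lambda\le\infty}ER(\lambda)+\frac{52\sigma^2}{n}.$$

*Proof.* Apply Theorem 2 below to a single model, and extend the prior from $\mathbf g$ to $g$ by natural spline interpolation. ∎

No smoothness of $g$ or regularity of the design is needed. By contrast with (i), each $A(\lambda)y$ is inadmissible when $m\ge3$ [7].

The order $m$ need not be chosen either. Theorem 2 gives one prior that works for all $m<n$ at once, with $52$ replaced by $52+10\log\{m(m+1)\}$.

## 3. Generalized splines matched by the posterior mean of a proper prior

A *spline model* consists of a covariance function $Q$ on $\mathcal T$ and $m\ge0$ functions $\phi_j$ for which $T=(\phi_j(t_i))$ has rank $m$. Its spline $g_{n,\lambda}$ is the posterior mean under the prior

$$g=\sum_{j=1}^m\theta_j\phi_j+b^{1/2}Z,\qquad b=\sigma^2/n\lambda,\tag{3.1}$$

where $\theta$ is flat and $Z$ is zero mean Gaussian with covariance $Q$ [19].

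In all constructions and proofs we rescale so that $\sigma=1$. Let $N=n-m$ and $Q_n=(Q(t_i,t_j))$. Choose an $n\times N$ matrix $U$ with orthonormal columns such that $U'T=0$ and $U'Q_nU=\operatorname{diag}(q_i)$, where $q_1\ge\dots\ge q_N\ge0$. By [19, (4.2) and (4.4)],

$$I-A(\lambda)=S(b):=U\operatorname{diag}(s_i(b))U',\qquad s_i(b)=\frac1{1+bq_i}.\tag{3.2}$$

This extends continuously to $b\in[0,\infty]$. For symmetric $S$, the estimator $(I-S)y$ has $n\hat R$ equal to

$$V(S)=n+\|Sy\|^2-2\operatorname{tr}S .$$

We construct the prior in three steps.

*Targets.* For $x,x'\ge0$ let $d(x,x')=(x-x')^2/\max(x,x')$, with $d(0,0)=0$. Then

$$d(x,x'')\ge d(x,x')+d(x',x'')\qquad\text{if }x\ge x'\ge x''.\tag{3.3}$$

Indeed, for $x'>0$ the difference of the two sides is $(x-x')(x'-x'')(x'+x'')/(xx')$, and for $x'=0$ it is zero. For nonnegative definite matrices, let $D(S,S')$ be the sum of $d$ over their eigenvalues, paired in increasing order.

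For a given model choose $0=b_0<b_1<\dots<b_J=\infty$ so that $D(S(b_{j-1}),S(b_j))$ equals $10/3$ for $j<J$ and is at most $10/3$ for $j=J$. This can be done successively by continuity. The process stops because of (3.3) and $D(S(0),S(\infty))\le n$. For $1\le j\le J$ put

$$B_j=U\operatorname{diag}(\beta_i)U',\qquad \beta_i=v_i(3-2v_i/u_i)^{1/2},\qquad u_i=s_i(b_{j-1}),\quad v_i=s_i(b_j).\tag{3.4}$$

Also put $B_0=S(0)$ and $B_{J+1}=S(\infty)$. The function $x^2(3-2x/u)$ increases on $[0,u]$, so $v_i\le\beta_i\le u_i$. Thus

$$S(b_j)\preceq B_j\preceq S(b_{j-1}),\qquad 1\le j\le J.\tag{3.5}$$

Now let a finite or countable list of models be indexed by $\alpha$, with weights $p_\alpha>0$ and $\sum p_\alpha\le1$. A *letter* is a pair $a=(\alpha,j)$. Its matrix $B_a$ is the $B_j$ of model $\alpha$, and its weight is $w_a=p_\alpha/65$.

*Words.* For $0\prec S\preceq I$ define

$$\Phi_a(S)=S+\tfrac25(B_a^2-S^2),\qquad G_a(S)=\log\frac{\det\Phi_a(S)}{\det S}-\tfrac45\operatorname{tr}(B_a-S).\tag{3.6}$$

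Since $x-\frac25x^2$ increases from $0$ to $\frac35$ on $[0,1]$, we have $0\prec\Phi_a(S)\preceq I$. For finite words $\omega$ in the letters, define recursively

$$S_\emptyset=I,\quad \mu_\emptyset=1,\qquad S_{\omega a}=\Phi_a(S_\omega),\quad \mu_{\omega a}=\mu_\omega w_a e^{-G_a(S_\omega)/4}.\tag{3.7}$$

*Pairs.* Let $f_\omega$ be the density of $N(0,S_\omega^{-1})$, and let $\rho_{\omega\omega'}=\int(f_\omega f_{\omega'})^{1/2}\le1$. The prior for $\mathbf g$ is

$$\Pi\ \propto\ \sum_{\omega,\omega'}\mu_\omega\mu_{\omega'}\rho_{\omega\omega'}\;N\!\left(0,\ 2(S_\omega+S_{\omega'})^{-1}-I\right).\tag{3.8}$$

The covariance matrices here are nonnegative definite. Any linear interpolation rule turns $\Pi$ into a mixture of Gaussian processes on $\mathcal T$.

**Theorem 2.** *In the model (1.1), let the design, $\sigma^2$, and a finite or countable list of spline models with weights $p_\alpha$ as above be given. Let $\Pi$ be the prior (3.8). Then:*

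*(i) $\Pi$ is proper, and $\mathbf g_\Pi$ is admissible for $\mathbf g\in\mathbb R^n$ under the loss $R$.*

*(ii) For every $y\in\mathbb R^n$, every $\alpha$ and every $\lambda\in[0,\infty]$,*

$$\hat R(\Pi)\le\hat R_\alpha(\lambda)+\frac{\sigma^2}{n}\left(52+10\log\frac1{p_\alpha}\right).$$

*(iii) For every function $g$, $E\hat R(\Pi)=ER(\Pi)$, and hence*

$$ER(\Pi)\le\inf_{\alpha,\lambda}\left\{ER_\alpha(\lambda)+\frac{\sigma^2}{n}\left(52+10\log\frac1{p_\alpha}\right)\right\}.$$

*Proof.* (i) We first show that, for $0\prec S\preceq I$,

$$G_a(S)\ge\tfrac2{25}D(S,B_a).\tag{3.9}$$

Fiedler's inequality [9] states that $\det(X+Y)\ge\prod_i(\xi_i+\eta_i)$ for nonnegative definite $X,Y$ whose eigenvalues $\xi_i,\eta_i$ are both in increasing order. Apply it with $X=S-\frac25S^2$ and $Y=\frac25B_a^2$. It shows that $G_a(S)$ is at least the sum, over paired eigenvalues $s$ of $S$ and $\beta$ of $B_a$, of

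$$\gamma(s,\beta)=\log\frac{s+\frac25(\beta^2-s^2)}{s}-\tfrac45(\beta-s).$$

We have $\gamma(s,s)=0$ and

$$\frac{\partial\gamma(s,x)}{\partial x}=\frac45\cdot\frac{(x-s)\{1-\frac25(x+s)\}}{s+\frac25(x+s)(x-s)} .$$

For $x\in[0,1]$ the factor in braces is at least $\frac15$, and the denominator lies between $s$ and $x$. Integrating from $s$ to $\beta$ gives $\gamma(s,\beta)\ge\frac2{25}d(s,\beta)$, which proves (3.9).

Next, for all $s,x,x'\ge0$,

$$d(s,x)+d(s,x')\ge\tfrac12d(x,x').\tag{3.10}$$

If $s>\max(x,x')$ this follows from (3.3). Otherwise both denominators on the left are at most $\max(x,x')$, and $(s-x)^2+(s-x')^2\ge\frac12(x-x')^2$.

Fix $S$ and one model, and write $G_j$ for $G_{(\alpha,j)}(S)$. For $1\le j<k\le J$, (3.5) gives

$$B_j\succeq S(b_j)\succeq\dots\succeq S(b_{k-1})\succeq B_k .$$

The ordered eigenvalues inherit these inequalities, so (3.3) gives $D(B_j,B_k)\ge\frac{10}3(k-j-1)$. By (3.9) and (3.10),

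$$G_j+G_k\ge\tfrac2{15}(k-j-1).$$

Among any $l\ge2$ distinct indices, two differ by at least $l-1$. Hence the $l$-th smallest of $G_1,\dots,G_J$ is at least $(l-2)/15$. The smallest of them, and also $G_0$ and $G_{J+1}$, are nonnegative. Therefore

$$\sum_{j=0}^{J+1}e^{-G_j/4}\le4+\sum_{i\ge1}e^{-i/60}\le64,\qquad\text{and so}\qquad \sum_aw_ae^{-G_a(S)/4}\le\frac{64}{65}.\tag{3.11}$$

The words of length $l$ thus have total weight at most $(64/65)^l$. Hence $\sum\mu_\omega\le65$, and $\Pi$ is proper.

The Bayes risk is finite, since the estimator $y$ has constant risk. The marginal density of $y$ is positive, so the Bayes estimator is unique up to Lebesgue null sets. It is therefore admissible.

(ii) The function $(f_\omega f_{\omega'})^{1/2}/\rho_{\omega\omega'}$ is the zero mean normal density with precision matrix $(S_\omega+S_{\omega'})/2$. By (3.8), the marginal density of $y$ is thus proportional to $\psi^2$, where

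$$\psi=\sum_\omega\mu_\omega f_\omega^{1/2}.$$

We may differentiate this series termwise, because $\sum\mu_\omega<\infty$, $f_\omega\le1$ and $\|S_\omega\|\le1$. Put $P_\omega=\mu_\omega f_\omega^{1/2}/\psi$, so that $\sum P_\omega=1$. The posterior mean is $y$ plus the gradient of the log marginal density, that is,

$$\mathbf g_\Pi=y+2\frac{\nabla\psi}{\psi}=\sum_\omega P_\omega(I-S_\omega)y.\tag{3.12}$$

Write $\nabla^2$ for the Laplacian. Then $4\nabla^2f_\omega^{1/2}=\{V(S_\omega)-n\}f_\omega^{1/2}$, and substituting (3.12) in (2.2) gives

$$n\hat R(\Pi)=n+4\frac{\nabla^2\psi}{\psi}=\sum_\omega P_\omega V(S_\omega).\tag{3.13}$$

From (3.6),

$$\tfrac12\log\frac{f_{\omega a}}{f_\omega}=\tfrac14G_a(S_\omega)+\tfrac15\operatorname{tr}(B_a-S_\omega)+\tfrac1{10}\left(\|S_\omega y\|^2-\|B_ay\|^2\right).$$

Together with (3.7), this gives the identity on which the proof rests:

$$P_{\omega a}=w_aP_\omega\exp\left[\{V(S_\omega)-V(B_a)\}/10\right].\tag{3.14}$$

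For fixed $a$, the left side sums over $\omega$ to at most one. By Jensen's inequality and (3.13),

$$n\hat R(\Pi)\le V(B_a)+10\log(1/w_a)\qquad\text{for every letter }a.\tag{3.15}$$

Since $10\log65<42$, it remains to show that, for each model and every $y$,

$$\min_jV(B_j)\le\min_{0\le b\le\infty}V(S(b))+10.\tag{3.16}$$

Let $z=U'y$, so that $V(S(b))=n+\sum_i(s_i^2z_i^2-2s_i)$ with $s_i=s_i(b)$. Let $b$ be a minimizer. If $b$ is $0$ or $\infty$, then $S(b)$ is a target and (3.16) holds. Otherwise $b\in[b_{j-1},b_j]$ for some $j$, and stationarity gives

$$\sum_iq_is_i^2(s_iz_i^2-1)=0 .$$

In the notation of (3.4), $v_i\le s_i\le u_i$ and $(b-b_{j-1})q_is_i^2=s_i(1-s_i/u_i)$. Adding $2(b-b_{j-1})$ times the last display to $V(S(b))$ yields

$$\begin{aligned}V(S(b))&=n+\sum_i\left\{s_i^2(3-2s_i/u_i)z_i^2-2s_i(2-s_i/u_i)\right\}\\&\ge n+\sum_i(\beta_i^2z_i^2-2u_i)=V(B_j)-2\sum_i(u_i-\beta_i).\end{aligned}$$

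Here we used the monotonicity of $x^2(3-2x/u)$ and the bound $x(2-x/u)\le u$.

With $x=1-v_i/u_i$ we have $(\beta_i/u_i)^2=1-3x^2+2x^3$. It follows that $\beta_i/u_i\ge1-\frac32x^2$. Indeed, this is trivial when the right side is negative, and otherwise $x\le\frac89$, so that $2x^3\ge\frac94x^4$. Thus $2(u_i-\beta_i)\le3d(u_i,v_i)$. Summing over $i$ gives at most $3D(S(b_{j-1}),S(b_j))\le10$, which proves (3.16).

(iii) By (3.12), $\mathbf g_\Pi$ is smooth, $\|\mathbf g_\Pi\|\le\|y\|$, and its first derivatives are $O(1+\|y\|^2)$. Stein's identity [15] states that $E\,\varepsilon'u(y)=E\operatorname{div}u(y)$ for such functions $u$. It gives $E\hat R(\Pi)=ER(\Pi)$, and likewise $E\hat R_\alpha(\lambda)=ER_\alpha(\lambda)$. Now take expectations in (ii). ∎

We add three remarks.

First, no estimator can have a remainder of smaller order than $\sigma^2/n$ for all models. Take $\sigma=1$, $m=0$ and $Q_n=I$. With $W=\|\mathbf g\|^2/n$,

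$$\min_\lambda ER(\lambda)=\frac W{1+W}=\frac12+\frac{W-1}4-\frac{(W-1)^2}{4(1+W)} .$$

Under $\mathbf g\sim N(0,I)$ this has mean $\frac12-\frac{1+o(1)}{4n}$, while every estimator has average risk at least $\frac12$.

Second, for a single model the flat prior on $\theta$ can be retained. Apply the construction to $z=U'y$ to obtain a prior for $\eta=U'\mathbf g$, and put $\mathbf g=T\theta+U\eta$ with $\theta$ flat. The posterior mean is $T(T'T)^{-1}T'y+U\eta_\Pi(z)$. Passing from $z$ to $y$ adds $m$ to every unnormalized risk and risk estimate, so (ii) and (iii) still hold.

Third, one can guard against model error at an arbitrarily small cost relative to least squares. For a single model and $0<\delta<1$, multiply all $w_a$ by $\delta$ and add a letter with matrix $S(0)$ and weight $1-\delta$. The second sum in (3.11) is then at most $1-\delta/65$. By (3.15), the excess risk over least squares on the $\phi_j$ is at most $10\sigma^2n^{-1}\log\{1/(1-\delta)\}$. The excess over the best spline is at most $\sigma^2n^{-1}\{52+10\log(1/\delta)\}$.

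## 4. The failure of priors on $b$ alone

A simpler way to obtain an adaptive posterior mean is to give $b$ in (3.1) a prior $\pi$. We show that this cannot yield Theorem 1. Assume that, for a fixed $m\ge1$ and constants $c_1,c_2>0$,

$$c_1n\,i^{-2m}\le q_i\le c_2n\,i^{-2m},\qquad1\le i\le N.\tag{4.1}$$

Polynomial splines on equally spaced points satisfy (4.1) with constants independent of $n$ [18].

**Theorem 3.** *Under (4.1) there is an $n_0=n_0(m,c_1,c_2)$ with the following property. Let $n\ge n_0$, and let $\pi$ be any prior for $b\in[0,\infty)$ in (3.1) that gives a proper posterior. It may be improper and may depend on the design and $\sigma^2$. Then for some $\mathbf g\in\mathbb R^n$ the resulting posterior mean has risk at least*

$$\min_\lambda ER(\lambda)+\sigma^2/20 .$$

*Proof.* We work with $z=U'y=\eta+e$, where $e\sim N(0,I_N)$, and with unnormalized squared error. The other $m$ coordinates contribute equally to the two risks.

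The posterior of $b$ is proportional to $\exp\{-\frac12\sum s_i(b)z_i^2\}\tilde\pi(db)$, where $\tilde\pi(db)\propto\prod s_i(b)^{1/2}\pi(db)$. The exponential lies between $e^{-\|z\|^2/2}$ and $1$, so $\tilde\pi$ is finite, and we normalize it to a probability measure. The estimate of $\eta_i$ is $\bar a_iz_i$, where $\bar a_i$ is the posterior mean of $1-s_i(b)$.

Let $k=\lfloor N/2\rfloor$ and $b_*=1/q_k$. Limits of random quantities below are in probability, uniformly in $\pi$. Since the loss is nonnegative, lower bounds of this kind also hold for its expectation.

*Case 1: $\tilde\pi(b_*,\infty)\le e^{-5N}$.* Take $\eta_i=4$ for $i>k$, and $\eta_i=0$ otherwise. Then $\|z\|^2/N\to9$. The posterior probability of $b>b_*$ is at most $\exp(-5N+\|z\|^2/2)$, which tends to zero. Thus $\max_{i>k}\bar a_i\le\frac12+o(1)$.

By the triangle inequality, the errors $4(1-\bar a_i)-\bar a_ie_i$, $i>k$, form a vector of norm at least $(\frac32-o(1))(N/2)^{1/2}$. The risk is therefore at least $9N/8-o(N)$, while the spline with $b=\infty$ has risk $N$.

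*Case 2: $\tilde\pi(b_*,\infty)>e^{-5N}$.* Let $\kappa=q_1/q_k$, which is of exact order $N^{2m}$. Take $\eta_1^2=12N\kappa$, and $\eta_i=0$ for $i>1$. Each $s_i$ decreases in $b$, and $s_1(b_*/2)-s_1(b_*)\sim1/\kappa$. The posterior probability of $b\le b_*/2$ is therefore at most

$$\exp\left[5N-\tfrac12z_1^2\{s_1(b_*/2)-s_1(b_*)\}\right]=\exp\{-N(1+o(1))\}.$$

Thus $\min_{i\le k}\bar a_i\ge\frac13-o(1)$. Coordinates $2,\dots,k$ then give risk at least $N/18-o(N)$.

The spline with $b=\kappa^{3/4}/q_1$ has squared bias at most $12N\kappa^{-1/2}$. Its variance is at most $\sum_i\min(1,bq_i)=O(N^{3/4})$, so its risk is $o(N)$.

In both cases the excess is at least $n/20$ for large $n$. ∎

## 5. Convergence properties with one prior for all sample sizes

The prior (3.8) changes with $n$. Suppose now that a design and a spline model are given for each sample size under consideration, and that $\sigma^2$ is fixed. Write $r_n$ for the quantity (1.2).

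**Theorem 4.** *Given $\sigma^2$ and the sequence of designs and models, there is one proper prior $\Pi^*$, a countable mixture of zero mean Gaussian processes on $\mathcal T$, such that:*

*(i) For every $n$ and every function $g$,*

$$ER(\Pi^*)\le\min_\lambda ER(\lambda)+\frac{400\sigma^2}{n}\,(1+r_n^{1/2})\log\left(n+2+\frac{\|\mathbf g\|^2}{\sigma^2}\right).$$

*(ii) If $g$ is bounded and $r_n/(\log n)^2\to\infty$, then*

$$\limsup_{n\to\infty}\frac{ER(\Pi^*)}{\min_\lambda ER(\lambda)}\le1 .$$

*For polynomial splines with fixed $m$ and $t_i=i/(n+1)$, this holds for every continuous $g$ on $[0,1]$ that is not a polynomial of degree less than $m$.*

*Proof.* We first construct the prior. For each $n$ fix a linear rule for interpolating values on the $n$-th design, such as natural spline interpolation in the polynomial case. A normal law on $\mathbb R^n$ then defines a Gaussian process on $\mathcal T$.

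Form an orthonormal basis of $\mathbb R^n$ from a basis of the range of $T$ followed by the columns of $U$. Let $J_{nk}$, $0\le k\le n$, be the projection onto the span of its first $k$ vectors.

Let $C_{nj}$ be the value of $S(b)$ at which $\operatorname{tr}S(b)-\operatorname{tr}S(\infty)$ equals the integer $j$. There are at most $n+1$ of these. For any $b$, rounding this trace difference down gives a $C_{nj}\preceq S(b)$ that commutes with $S(b)$, and hence

$$V(C_{nj})\le V(S(b))+2\qquad\text{for all }y.\tag{5.1}$$

A word now consists of a root followed by finitely many letters. Each word $\omega$ has a Gaussian process and a weight $\nu_\omega$, defined as follows.

* A root is $(n,k,L)$, with $L\ge1$ an integer. Its process interpolates $N(0,LJ_{nk})$, and its weight is $(n+1)^{-3}(L+1)^{-2}$.
* A letter is $a=(n,j,h)$, with $h\ge8$ an integer. Appending it to $\omega$ multiplies the weight by $\nu_a=(n+1)^{-3}h^{-2}$. Let $S$ be the precision matrix of $y$ at sample size $n$ when $g$ follows the process of $\omega$. The process of $\omega a$ interpolates $N(0,S_+^{-1}-I)$, where

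$$S_+=(I+\Delta/h)S(I+\Delta/h),\qquad\Delta=C_{nj}-S.\tag{5.2}$$

This is a valid normal law. Indeed, $\|\Delta\|\le1$ and $\Delta S\Delta/h^2\preceq\Delta^2/h$, so

$$0\prec S_+\preceq S+(C_{nj}^2-S^2)/h\preceq I .$$

The root weights and the letter weights each sum to less than $\frac12$, so $\sum\nu_\omega\le1$. Let $\Pi^*$ be the mixture of these processes with probabilities proportional to $\nu_\omega^2$.

(i) Fix $n$ and $g$, and put $r=r_n$ and $\Lambda=\log(n+2+\|\mathbf g\|^2)\ge1$. Let $f_\omega$ and $S_\omega$ now denote the density and precision matrix of $y$ under word $\omega$. Put $f=\sum\nu_\omega^2f_\omega$ and $P_\omega=\nu_\omega^2f_\omega/f$. The posterior mean is $\sum P_\omega(I-S_\omega)y$. We write $\mathbb E$ for expectation when $y\sim N(\mathbf g,I)$ and then $\omega$ is drawn with probabilities $P_\omega(y)$.

*Step 1: a bound for $H=\mathbb E\log(1/\nu_\omega)$.* Let $\varphi$ be the density of $N(\mathbf g,I)$. The function $\tilde f=\sum\nu_\omega f_\omega$ has integral at most one. Two applications of Jensen's inequality give, for any root $\omega_0$,

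$$H\le E\log(\tilde f/f)\le E\log(\varphi/f)\le E\log(\varphi/f_{\omega_0})+2\log(1/\nu_{\omega_0}).$$

Let $\lambda^*$ minimize $ER(\lambda)$, and let $k$ be the number of eigenvalues of $A(\lambda^*)$ that are at least $\frac12$. The bias and variance decomposition of $r$ gives

$$k+\|(I-J_{nk})\mathbf g\|^2\le4r .$$

Take $\omega_0=(n,k,L)$ with $L=\lceil\|\mathbf g\|^2\rceil+1$. Then $\log(1/\nu_{\omega_0})\le5\Lambda$, and

$$E\log(\varphi/f_{\omega_0})\le\tfrac12\left\{k\log(1+L)+1+\|(I-J_{nk})\mathbf g\|^2\right\}\le2r\Lambda+\tfrac12 .$$

Consequently

$$H\le2\Lambda(r+6).\tag{5.3}$$

*Step 2: an expression for the excess risk.* By (5.1), choose $C=C_{nj}$ so that $(I-C)y$ has unnormalized risk at most $r+2$. Put $\Delta_\omega=C-S_\omega$ and $u(y)=\sum P_\omega\Delta_\omega y$. The posterior mean is then $(I-C)y+u$. Define

$$M=\mathbb E\|\Delta_\omega y\|^2,\qquad M_0=E\|u\|^2,\qquad F=\mathbb E\operatorname{tr}\Delta_\omega^2 .$$

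These are finite because $\|\Delta_\omega\|\le1$. Since $\nabla P_\omega=P_\omega(\Delta_\omega y-u)$, Stein's identity, justified as in Theorem 2, gives

$$\mathbb E\{\varepsilon'\Delta_\omega y-\operatorname{tr}\Delta_\omega\}=M-M_0.\tag{5.4}$$

Let $X_\omega=\operatorname{tr}\Delta_\omega-(\Delta_\omega y)'S_\omega y$. By (5.4) and $C=S_\omega+\Delta_\omega$,

$$nER(\Pi^*)-E\|(I-C)y-\mathbf g\|^2=2E(\varepsilon-Cy)'u+M_0=2\,\mathbb EX_\omega-M_0.\tag{5.5}$$

*Step 3: appending a letter.* Let $a=(n,j,h)$. We use (5.2) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. They give

$$\log\frac{f_{\omega a}}{f_\omega}\ge\frac{X_\omega}h-\frac{\operatorname{tr}\Delta_\omega^2+\frac12\|\Delta_\omega y\|^2}{h^2}.$$

Also $\sum_\omega P_\omega f_{\omega a}/f_\omega=\nu_a^{-2}\sum_\omega P_{\omega a}\le\nu_a^{-2}$. By Jensen's inequality,

$$\mathbb EX_\omega\le2h\log(1/\nu_a)+(F+M/2)/h.\tag{5.6}$$

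*Step 4: bounds for $F$ and $M$.* We use a standard consequence of Jensen's inequality. If $Ee^{Y_\omega}\le1$ for each fixed $\omega$, then $\mathbb EY_\omega\le H$. This follows from

$$Y_\omega\le\log(1/\nu_\omega)+\log\sum_{\omega'}\nu_{\omega'}e^{Y_{\omega'}} .$$

For a fixed symmetric $\Delta$ with $\|\Delta\|\le1$, Gaussian integration gives

$$E\exp\{-\tfrac12\|\Delta y\|^2\}\le\det(I+\Delta^2)^{-1/2}\le\exp(-\tfrac13\operatorname{tr}\Delta^2).$$

The change of variables $\varepsilon\mapsto\varepsilon-\Delta y/4$ gives

$$E\exp\{\tfrac14\varepsilon'\Delta y-\tfrac1{32}\|\Delta y\|^2\}=\det(I-\Delta/4)^{-1}\le\exp(\tfrac14\operatorname{tr}\Delta+\tfrac1{16}\operatorname{tr}\Delta^2).$$

Applying these to each $\Delta_\omega$, and using (5.4), we obtain

$$F\le\tfrac32M+3H,\qquad M-M_0\le4H+\tfrac18M+\tfrac14F .$$

Hence $M\le2M_0+\frac{19}2H$, and so $F+M/2\le4M_0+22H$.

*Step 5: conclusion.* Substitute the last bound in (5.6) and then in (5.5). Since $h\ge8$, the terms in $M_0$ have nonpositive sum. Thus

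$$nER(\Pi^*)-r\le2+4h\log\{(n+1)^3h^2\}+44H/h .$$

Take $h=\lceil r^{1/2}\rceil+8$. With $x=n+\|\mathbf g\|^2\ge\max(1,r)$ we have $h^2\le100x\le(x+2)^5$, so the logarithm is at most $8\Lambda$. By (5.3), the right side is at most

$$2+32\Lambda(r^{1/2}+9)+88\Lambda(r^{1/2}+1)\le400\Lambda(1+r^{1/2}).$$

(ii) For bounded $g$ we have $\Lambda=O(\log n)$, so the first assertion follows from (i).

In the polynomial case, $\|U'\mathbf g\|^2/n$ tends to the squared $L_2$ distance from $g$ to the polynomials of degree less than $m$, which is positive. For every $b$,

$$nER(\lambda)\ge\frac{\|U'\mathbf g\|^2}{(1+bq_1)^2}+\frac14\#\{i:bq_i\ge1\}.$$

By (4.1), the first term is at least $cn^{1/(4m+1)}$ when $bn\le n^{2m/(4m+1)}$, and the second term is at least this large otherwise. Here $n$ is large and $c>0$ does not depend on $n$ or $b$. Hence $r_n/(\log n)^2\to\infty$. ∎

We do not know whether the remainder in Theorem 4 can be reduced to a power of the logarithm times $\sigma^2/n$, or whether the prior can be chosen without knowing the sequence of designs.
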